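# Empirical Likelihood for Network Moments: A Short Proof by Counting Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof that the modified jackknife empirical likelihood statistic of Matsushita and Otsu (2023) for a subgraph frequency in a sparse network has a chi-squared limit. One bound on a sum over overlapping vertex sets yields normality of the estimator, consistency of the corrected jackknife variance, and negligibility of the individual pseudo values. The argument needs no ANOVA decomposition and is the same for all subgraphs and sparsity regimes. We impose two conditions that are absent from the printed theorem: unions of two overlapping copies of the subgraph have finite density, and the network is above the threshold at which the subgraph appears. The first is automatic for bounded graphons. The second is automatic for forests and cycles in all cases of the original theorem. Counterexamples show that the theorem is false if either condition is dropped.

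**Keywords:** Jackknife; Method of moments; Sparse network; Wilks' theorem

## 1. Introduction

Frequencies of small subgraphs, such as edges, stars, and triangles, are basic summaries of network data. Their sampling theory under the latent variable model of Bickel and Chen (2009) was initiated by Bickel, Chen, and Levina (2011). Inference is delicate because the leading part of the variance changes with the subgraph, the sparsity, and the degeneracy of the model. Building on Owen (1988), Jing, Yuan, and Zhou (2009), and Efron and Stein (1981), Matsushita and Otsu (2023, hereafter MO) proposed a modified jackknife empirical likelihood (JEL) statistic that adapts to these features. Their main result, Theorem 2, states that its limit is $\chi^2_1$.

In this article, we prove that theorem by an elementary counting argument. MO expand the estimator into $p$ uncorrelated components, where $p$ is the number of vertices of the subgraph. They determine the order of each component, separately for acyclic and cyclic subgraphs, and relate the jackknife corrections to the component variances. We work with the centered subgraph indicators themselves. The corrected jackknife variance is, up to a negligible error, an inclusion–exclusion formula for the sum of products of indicators that share a vertex. Everything then follows from one estimate (Lemma 3): for $k\ge3$, connected $k$-tuples of vertex sets contribute negligibly on the scale of the $k$th moment. The estimate for all $k$ gives asymptotic normality, and the case $k=4$ gives the other facts that empirical likelihood requires.

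This article makes two contributions. The first is the proof, which is self-contained and covers degenerate models and unbounded graphons. The second is to supply hypotheses under which the theorem is true. As printed, it allows any integrable graphon and any cyclic subgraph, and we show that it fails in both respects. We therefore add a second-moment condition, implied by the one in Bickel, Chen, and Levina (2011), and a threshold condition. For bounded graphons the threshold condition is necessary and sufficient, so the result then covers every case of MO's theorem in which the conclusion holds. Our comparisons refer to MO's published article. We did not have access to its supplement, and we use none of its results.

Several ingredients have precedents. Computing moments over overlapping copies, and the threshold quantity $\Phi_n$ below, come from Ruciński's (1988) work on Erdős–Rényi graphs; see also Janson, Łuczak, and Ruciński (2000, chaps. 3 and 6). Liu and Privault (2023) used cumulants and connected diagrams for random-connection models. The closest central limit theorem is that of Chatterjee et al. (2025), who covered the whole sparse range above the threshold for bounded graphons. They combine a conditional version of Stein's method with U-statistic theory, regime by regime, and their theorem uses the true variance. Lin, Lunde, and Sarkar (2020) studied the uncorrected network jackknife, and Shao et al. (2022) handled degeneracy with a different statistic. Inclusion–exclusion for variances is familiar from multiway clustering (Cameron, Gelbach, and Miller 2011), and related identities for the jackknife appear in Bousquet and Houdré (2019) and LeMinh (2026). The final concavity step is standard (Hjort and Pollard 1993). What we add is a single overlap bound that controls the estimator and its jackknife together, including in the degenerate case.

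Section 2 defines the statistics and states the results. Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Empirical Likelihood

Let $G_n$ be an undirected graph on $\{1,\dots,n\}$ with adjacency matrix $A$. Fix a graph $R$ with $p$ vertices, $r\ge1$ edges, and no isolated vertices. The letters $I$ and $J$ denote $p$-element subsets of $\{1,\dots,n\}$. Let $\mathcal R(I)$ be the set of copies of $R$ with vertex set $I$, each identified with its edge set. Define

$$
Y_I=\frac1{|\mathcal R(I)|}\sum_{F\in\mathcal R(I)}\ \prod_{ij\in F}A_{ij}\prod_{ij\subseteq I,\ ij\notin F}(1-A_{ij}). \tag{1}
$$

The parameter is $\theta=P(R)=\mathbb E[Y_I]$, and its estimator is $\hat\theta=\binom np^{-1}\sum_IY_I$. For a vertex set $T$, let $\hat\theta_{-T}$ be the average of $Y_I$ over the sets $I$ disjoint from $T$. The pseudo values and the correction terms are

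$$
V_i=n\hat\theta-(n-1)\hat\theta_{-\{i\}},\qquad
M_S=\sum_{T\subseteq S}(-1)^{|T|}(n-|T|)\,\hat\theta_{-T},
$$

for $2\le|S|\le p$. (In MO's display for $M_S$, the last coefficient is printed as $n-p$. We read it as $n-|S|$, as the preceding terms of that display require.) Set

$$
\hat\Gamma^2=\sum_{i=1}^n(V_i-\hat\theta)^2,\qquad
\tilde\Gamma^2=\hat\Gamma^2+\sum_{s=2}^p(-1)^{s-1}\sum_{|S|=s}M_S^2 .
$$

The JEL statistic and its modification are

$$
\ell(\theta)=2\sup_\lambda\sum_{i=1}^n\log\{1+\lambda(V_i-\theta)\},
$$

$$
\ell^m(\theta)=2\sup_\lambda\sum_{i=1}^n\log\big[1+\lambda\{V_i-\hat\theta+\hat\Gamma\tilde\Gamma^{-1}(\hat\theta-\theta)\}\big].
$$

The suprema are over those $\lambda$ for which all logarithms exist, and $\ell^m(\theta)$ is defined when $\tilde\Gamma^2>0$.

### 2.1. Assumptions

The first assumption is MO's model.

**Assumption A.** For $i<j$, $A_{ij}=\mathbb I\{\xi_{ij}\le\rho_nw(\xi_i,\xi_j)\wedge1\}$. The variables $\xi_i$ and $\xi_{ij}=\xi_{ji}$ are independent and uniform on $(0,1)$. The function $w$ is positive and symmetric with integral one, and $0<\rho_n\to0$.

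For an edge set $F$, write $w_F=\prod_{ij\in F}w(\xi_i,\xi_j)$.

**Assumption B.** $\mathbb E[w_{F\cup F'}]<\infty$ for any two copies $F,F'$ of $R$ with a common vertex, including $F=F'$.

By Hölder's inequality, Assumption B follows from the condition $\iint w^{2r}<\infty$ of Bickel, Chen, and Levina (2011, Theorem 1). When $R$ is an edge, it says only that the degree function $\int w(\cdot,y)\,dy$ is square integrable.

MO distinguish three cases:

- mildly sparse: $n^{p-1}\rho_n^p\to\infty$;
- moderately sparse: $n\rho_n\to\infty$ and $n^{p-1}\rho_n^p$ has a finite limit;
- severely sparse: $n\rho_n$ has a positive finite limit.

We replace them by one quantity. Let $r_s$ be the largest number of edges that $R$ has among $s$ of its vertices. Thus $r_0=r_1=0$ and $r_2=1$. Define

$$
\Phi_n=\min_{2\le s\le p}n^s\rho_n^{r_s}.
$$

The threshold condition is $\Phi_n\to\infty$.

### 2.2. Asymptotic Properties

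Let

$$
X_I=Y_I-\theta,\qquad W=\sum_IX_I,\qquad D_S=\sum_{I\supseteq S}X_I,\qquad \Psi_s=\sum_{|S|=s}D_S^2 ,
$$

so that $D_\emptyset=W$ and $\Psi_0=W^2$. Write $D_i=D_{\{i\}}$ and $\sigma^2=\mathbb V(W)$.

Let $\mathcal F_K$ be the $\sigma$-field generated by the $\xi_i$ and $\xi_{ij}$ with $i,j\in K$. Given $\mathcal F_{I\cap J}$, the variables $Y_I$ and $Y_J$ are independent and have the same mean. Hence, as in Hoeffding (1948), for $|I\cap J|=s$,

$$
c_s:=\mathbb E[X_IX_J]=\mathbb V\big(\mathbb E[Y_I\mid\mathcal F_{I\cap J}]\big)\ge0,
$$

and $c_0=0$. Counting pairs gives

$$
\sigma^2=\sum_{s=1}^pv_s,\qquad v_s=\binom np\binom ps\binom{n-p}{p-s}c_s. \tag{2}
$$

Since $\Psi_s=\sum_{I,J}\binom{|I\cap J|}sX_IX_J$, we also have

$$
\mathbb E[\Psi_s]=\sum_{t=1}^p\binom ts v_t\le2^p\sigma^2,\qquad
\sum_{s=1}^p(-1)^{s-1}\mathbb E[\Psi_s]=\sigma^2 . \tag{3}
$$

The last equality is the identity $\sum_{s\ge1}(-1)^{s-1}\binom ts=1$ for $t\ge1$. It explains the alternating signs in $\tilde\Gamma^2$, because $V_i-\hat\theta$ and $M_S$ are close to a common multiple of $D_i$ and $D_S$ (Lemma 4).

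**Proposition 1.** *Suppose Assumptions A and B hold and $\Phi_n\to\infty$. Then*

(i) $W/\sigma\xrightarrow{d}N(0,1)$;

(ii) $\Psi_s=\mathbb E[\Psi_s]+o_p(\sigma^2)$ *for* $s=1,\dots,p$;

(iii) $\max_i|D_i|=o_p(\sigma)$.

We first record the consequence for the unmodified statistic. Let $\kappa_n=\mathbb E[\Psi_1]/\sigma^2$, which lies in $[1,p]$ by (3). For $i\in I$, let

$$
\bar h(x)=\frac1{|\mathcal R(I)|}\sum_{F\in\mathcal R(I)}\mathbb E[w_F\mid\xi_i=x].
$$

The model is called degenerate if $\bar h$ is almost everywhere constant.

**Theorem 1.** *Suppose Assumptions A and B hold and $\Phi_n\to\infty$. Then $\kappa_n\ell(\theta)\xrightarrow{d}\chi^2_1$. If in addition the model is nondegenerate and $\Phi_n/n\to\infty$, then $\kappa_n\to1$.*

The condition $\Phi_n/n\to\infty$ holds for acyclic $R$ when $n\rho_n\to\infty$, and for a $p$-cycle in the mildly sparse case. The modification removes the factor $\kappa_n$.

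**Theorem 2.** *Suppose Assumptions A and B hold and $\Phi_n\to\infty$. Then $\mathbb P\{\tilde\Gamma^2>0\}\to1$ and*

$$
\ell^m(\theta)\xrightarrow{d}\chi^2_1 .
$$

*In particular, under Assumptions A and B, this conclusion holds*

(i) *for acyclic $R$, in the mildly, moderately, and severely sparse cases;*

(ii) *for cyclic $R$ with at most one cycle in each component, such as a $p$-cycle, in the mildly and moderately sparse cases.*

The remaining cyclic graphs are covered whenever $\Phi_n\to\infty$. Section 3 shows that this restriction cannot be removed.

**Remark 1 (Degenerate case).** Theorem 2 requires no nondegeneracy. The reason is the inequality $\Phi_n\le n^2\rho_n$. It makes $\sigma$ of larger order than $n^{p-1}\rho_n^r$, the order of the expected number of copies through one vertex. Overlaps in a single vertex are then harmless in the higher moments.

**Remark 2 (Inference on $Q(R)$).** Deleting the factors $1-A_{ij}$ from (1) gives the non-induced moment $Q(R)$ and its estimator. The proofs apply to it without change.

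## 3. Counterexamples

The next result shows that neither added condition can be dropped.

**Proposition 2.**

(i) *Suppose Assumption A holds with bounded $w$, and $\Phi_n\not\to\infty$. Then $\limsup_n\mathbb P\{\hat\Gamma=\tilde\Gamma=0\}>0$. This probability tends to one in the mildly sparse example $w\equiv1$, $R=K_4$, $\rho_n=n^{-7/10}$.*

(ii) *Let $R$ be an edge and $\rho_n=1/n$, so that $\Phi_n=n$. There is a $w$ satisfying Assumption A, with $\iint w^\gamma<\infty$ for all $0<\gamma<2$, such that along a subsequence*

$$
\mathbb P\{\tilde\Gamma^2>0,\ \ell^m(\theta)\le x\}\to0\quad\text{for every }x.
$$

In part (i) the statistic involves $0/0$, and assigning it a fixed value creates an atom that is incompatible with a chi-squared limit. Thus, for bounded $w$, the conclusion of Theorem 2 holds if and only if $\Phi_n\to\infty$. Part (ii) shows that the exponent in $\iint w^{2r}<\infty$ cannot be lowered for edges. We do not claim that Assumption B is necessary for each individual $w$.

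## 4. Conclusion

Under a second-moment condition and the threshold condition, Wilks' theorem for the modified JEL statistic follows from inclusion–exclusion and one count of overlapping vertex sets. We have treated a single network moment. It would be useful to extend the argument to vectors of moments, whose estimators can be asymptotically collinear, and to obtain rates of convergence.

## Appendix: Proofs

We write $\rho=\rho_n$, $\Phi=\Phi_n$, and $\mu=n^p\rho^r$, and take $n$ large. The constants in $\lesssim$ and $\asymp$ may depend on $R$, $w$, and the order $k$ of a moment, but not on $n$. Sections A.1–A.3 assume Assumptions A and B and $\Phi\to\infty$. Define

$$
\varepsilon=\rho^{1/2}\vee\Phi^{-1/2},\qquad L=\log(1/\varepsilon),\qquad q=L\rho .
$$

Then $L\to\infty$, while $L^m\varepsilon\to0$ and $L^m\rho\to0$ for every fixed $m$.

A *kernel* is a family of bounded variables, indexed by $I$, obtained by applying one permutation-invariant function to the latent variables on $I$. The function may depend on $n$. The definitions of $X_I,W,D_S,\Psi_s,c_s,\sigma$ and the identities (2)–(3) apply to any kernel, centered at its own mean.

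### A.1. Lemmas

Let $h(x)=\mathbb E[Y_I\mid\xi_i=x]$ for $i\in I$.

**Lemma 1 (Variance).** *We have $0\le\rho^{-r}h\le\bar h\in L^2$, and $\rho^{-r}h\to\bar h$ in $L^2$. Also $c_s\asymp\rho^{2r-r_s}$ for $2\le s\le p$. Consequently,*

$$
\frac{\mu^2}{\Phi}\lesssim\sigma^2,\qquad \frac{\mu}{n\wedge\Phi}\lesssim\varepsilon\sigma. \tag{4}
$$

*Proof.* Let $F$ be an edge set on a fixed vertex set $K$. Given the $\xi_i$, consider the probability that $G_n$ contains $F$, or the probability that it induces exactly $F$ on $K$. After division by $\rho^{|F|}$, each is at most $w_F$ and converges to $w_F>0$.

Assumption B for copies with one common vertex gives $\bar h\in L^2$. Dominated convergence then gives the claims on $h$, and $\theta\lesssim\rho^r$.

Let $|I\cap J|=s\ge2$. The union of $F\in\mathcal R(I)$ and $F'\in\mathcal R(J)$ has at least $2r-r_s$ edges, so $\mathbb E[Y_IY_J]\lesssim\rho^{2r-r_s}$. For the reverse bound, choose $F$ and $F'$ that induce the same graph, with $r_s$ edges, on $I\cap J$. When $G_n$ induces $F\cup F'$ on $I\cup J$, we have $Y_IY_J\ge|\mathcal R(I)|^{-2}$. This event has probability of order $\rho^{2r-r_s}$. Since $r_s\ge1$, subtracting $\theta^2$ does not change the order.

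By (2), $v_s\asymp\mu^2/(n^s\rho^{r_s})$ for $s\ge2$, which gives the first part of (4). The second follows because $\Phi\le n^2\rho$ implies $\Phi^{1/2}/(n\wedge\Phi)\le\varepsilon$. ∎

The next lemma dominates the kernel by subgraph indicators of an Erdős–Rényi graph. Let

$$
B_I=\frac1{|\mathcal R(I)|}\sum_{F\in\mathcal R(I)}\mathbb I\{\xi_{ij}\le q\text{ for all }ij\in F\}.
$$

These variables have mean $q^r$ and are independent of the vertex variables $\xi_i$. If $w$ is bounded, the lemma holds with $Y^*=Y$ and its proof can be skipped.

**Lemma 2 (Truncation).** *There is a kernel $Y^*$ such that $0\le Y_I^*\le B_I+pq^r$ and $\mathbb V\big(\sum_I(Y_I-Y_I^*)\big)=o(\sigma^2)$.*

*Proof.* Let $N_I$ be the event that $w(\xi_i,\xi_j)>L$ for some pair $ij\subseteq I$. Put

$$
Y'_I=Y_I\,\mathbb I\{N_I^c\},\qquad h'(x)=\mathbb E[Y_I'\mid\xi_i=x],\qquad d=(h\wedge q^r)-h' .
$$

Since $Y'_I\le Y_I\wedge B_I$, we have $0\le d\le q^r$. Hence

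$$
Y_I^*=Y_I'+\sum_{i\in I}d(\xi_i)
$$

satisfies the required bounds. The added sum compensates for the effect of truncation on the one-vertex conditional mean, which matters in the degenerate case.

By (2), it suffices to show $c_s(Y-Y^*)\le o(1)\,c_s(Y)$ for each $s\ge1$. For $|I\cap J|=s\ge2$,

$$
\begin{aligned}
c_s(Y-Y^*)&\le2\,\mathbb E[Y_IY_J\mathbb I\{N_I\}]+2p^2q^{2r}\\
&\lesssim\rho^{2r-r_s}\Big(\sum_{F\in\mathcal R(I),\,F'\in\mathcal R(J)}\mathbb E[w_{F\cup F'}\mathbb I\{N_I\}]+L^{2r}\rho\Big).
\end{aligned}
$$

The bracket tends to zero by dominated convergence, so Lemma 1 gives the claim.

For $s=1$, the conditional mean of $Y_I-Y_I^*$ given $\xi_i$ equals $(h-h'-d)(\xi_i)=(h(\xi_i)-q^r)_+$ up to a constant. Therefore

$$
c_1(Y-Y^*)\le\rho^{2r}\,\mathbb E\big[(\bar h(\xi_1)-L^r)_+^2\big].
$$

If $\bar h$ is constant, the right side vanishes for large $n$. Otherwise it is $o(\rho^{2r})$, while $c_1(Y)\asymp\rho^{2r}$ by Lemma 1. ∎

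Stars will denote quantities computed from $Y^*$. Lemma 2 implies $\sigma^*/\sigma\to1$.

Call a tuple $(I_1,\dots,I_k)$ *connected* if the graph on $\{1,\dots,k\}$ that joins $j$ and $j'$ when $I_j\cap I_{j'}\ne\emptyset$ is connected. Repeated sets are allowed. Define

$$
\Lambda_k=\sum_{(I_1,\dots,I_k)\text{ connected}}\big|\mathbb E[X^*_{I_1}\cdots X^*_{I_k}]\big| .
$$

Then $\Lambda_1=0$ and $\Lambda_2=\sigma^{*2}$.

**Lemma 3 (Overlap bound).** *For each $k\ge3$, $\Lambda_k\lesssim L^{kr}\varepsilon^{k-2}\sigma^k=o(\sigma^k)$.*

*Proof.* A connected tuple can be reordered, starting from any of its members, so that each later set meets the union of its predecessors. At the cost of a factor $k!$, we sum only over tuples ordered in this way. Let $s_j=|I_j\cap(I_1\cup\dots\cup I_{j-1})|$, so that $s_1=0$ and $s_j\ge1$ for $j\ge2$. There are boundedly many sequences $(s_j)$, and we fix one. Given its predecessors, $I_j$ can be chosen in $O(n^{p-s_j})$ ways.

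By Lemma 2, $|X_I^*|\le Z_I:=B_I+(p+1)q^r$. If $|I\cap K|=s$, a copy of $R$ on $I$ has at least $r-r_s$ edges that are not inside $K$. Hence

$$
\mathbb E[Z_I\mid\mathcal F_K]\lesssim q^{r-r_s}. \tag{5}
$$

*Case 1: some $s_j\ge2$.* Apply (5) successively to $I_k,\dots,I_1$. The total contribution is at most a constant times

$$
\prod_{j=1}^kn^{p-s_j}q^{r-r_{s_j}}
\le L^{kr}\prod_{j=1}^k\frac{\mu}{n^{s_j}\rho^{r_{s_j}}}
\le L^{kr}\,\frac{\mu^2}{\Phi}\Big(\frac{\mu}{n\wedge\Phi}\Big)^{k-2}.
$$

Indeed, the denominator is $1$ when $s_j=0$, is $n$ when $s_j=1$, and is at least $\Phi$ when $s_j\ge2$. Now use (4).

*Case 2: $s_2=\dots=s_k=1$.* The union has $k(p-1)+1$ vertices, so every ordering of the above kind has all its overlaps equal to one. The last set of such an ordering meets the union of the others in a single vertex. Starting a new ordering from that set produces a second set with the same property.

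Call these two sets $I$ and $J$, and their attachment vertices $a$ and $b$, possibly equal. Condition on $\mathcal F_K$, where $K$ consists of $a$, $b$, and the vertices of the other $k-2$ sets. Then $X_I^*$ and $X_J^*$ are independent, with means $g(\xi_a)$ and $g(\xi_b)$. Here $g(\xi_i)=\mathbb E[X_I^*\mid\xi_i]$ for $i\in I$, and its second moment is $c_1^*$.

The other $k-2$ sets pairwise share at most one vertex. Their $Z$'s are therefore independent of one another and of $(\xi_a,\xi_b)$. Consequently,

$$
\big|\mathbb E[X^*_{I_1}\cdots X^*_{I_k}]\big|
\le\mathbb E|g(\xi_a)g(\xi_b)|\;(\mathbb E[Z_I])^{k-2}
\lesssim c_1^*\,q^{r(k-2)} .
$$

There are $O(n^{k(p-1)+1})$ such tuples, so their contribution is at most a constant times

$$
n^{2p-1}c_1^*\,(L^r\mu/n)^{k-2}.
$$

By (2), $n^{2p-1}c_1^*\lesssim\sigma^{*2}$, and by (4), $\mu/n\lesssim\varepsilon\sigma$. ∎

The last lemma concerns the original kernel $Y$ and uses only algebra and (3). Let $a_t=(n-t)/\binom{n-t}p$.

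**Lemma 4 (Jackknife).** *For $2\le s\le p$,*

$$
\mathbb E\sum_{i=1}^n\Big(\frac{V_i-\hat\theta}{a_0}-D_i\Big)^2\lesssim\frac{\sigma^2}n,\qquad
\mathbb E\sum_{|S|=s}\Big(\frac{M_S}{a_0}-D_S\Big)^2\lesssim\frac{\sigma^2}n .
$$

*Proof.* By inclusion–exclusion,

$$
(n-|T|)(\hat\theta_{-T}-\theta)=a_{|T|}\sum_{I\cap T=\emptyset}X_I=a_{|T|}\sum_{U\subseteq T}(-1)^{|U|}D_U. \tag{6}
$$

Taking $T=\emptyset$ and $T=\{i\}$ gives

$$
n(\hat\theta-\theta)=a_0W,\qquad V_i-\hat\theta=a_1(D_i-pW/n). \tag{7}
$$

Since $a_1/a_0=1+O(1/n)$, the first bound follows from (3).

For $|S|=s\ge2$, we have $\sum_{T\subseteq S}(-1)^{|T|}(n-|T|)=0$. We may therefore replace $\hat\theta_{-T}$ by $\hat\theta_{-T}-\theta$ in $M_S$, and (6) yields

$$
M_S=\sum_{U\subseteq S}b_{|U|}D_U,\qquad b_u=\sum_{j=0}^{s-u}(-1)^j\binom{s-u}ja_{u+j}.
$$

Now $a_t=f(n-t)$ for the rational function $f(x)=p!/\{(x-1)\cdots(x-p+1)\}$, and $b_u$ is a finite difference of $f$ of order $s-u$. By the mean value theorem, $b_u=f^{(s-u)}(x)$ for some $x\in[n-s,n]$. Hence $b_u/a_0=O(n^{-(s-u)})$, and $b_s/a_0=1+O(1/n)$.

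Each set $U$ of size $u$ lies in at most $n^{s-u}$ sets $S$. Therefore

$$
\sum_{|S|=s}\Big(\frac{M_S}{a_0}-D_S\Big)^2\lesssim n^{-2}\Psi_s+\sum_{u=0}^{s-1}n^{-(s-u)}\Psi_u .
$$

Take expectations and use (3). ∎

### A.2. Proof of Proposition 1

By Lemma 2 and (3) applied to $Y-Y^*$,

$$
\mathbb E\sum_{|S|=s}(D_S-D_S^*)^2=o(\sigma^2),\qquad 0\le s\le p .
$$

Thus $W-W^*$ and $\max_i|D_i-D_i^*|$ are $o_p(\sigma)$. The Cauchy–Schwarz inequality and (3) also give $\mathbb E|\Psi_s-\Psi_s^*|=o(\sigma^2)$. It is therefore enough to treat $Y^*$, and we drop the stars.

(i) Expand $\mathbb E[W^k]$ as a sum over tuples. Group the tuples by the partition of $\{1,\dots,k\}$ into connected components. Different components use disjoint vertex sets, so the expectation factorizes.

A partition $\pi$ contributes at most $\prod_{C\in\pi}\Lambda_{|C|}$ in absolute value. By Lemma 3, this is $o(\sigma^k)$ unless all blocks are pairs.

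For a partition into pairs, sum over one pair at a time. Each pair must avoid the at most $kp$ vertices already used. Its sum is therefore (2) with $n$ replaced by some $m\in[n-kp,n]$, which equals $\sigma^2\{1+O(1/n)\}$ because all $c_s$ are nonnegative.

Hence $\mathbb E[(W/\sigma)^k]$ converges to the number of partitions of $\{1,\dots,k\}$ into pairs, which is the $k$th standard normal moment. Convergence of all moments to those of the normal law implies convergence in distribution (Billingsley 1995, Theorem 30.2).

(ii) We have

$$
\mathbb V(\Psi_s)=\sum_{I,J,I',J'}\binom{|I\cap J|}s\binom{|I'\cap J'|}s\operatorname{cov}(X_IX_J,\,X_{I'}X_{J'}).
$$

A term vanishes unless $I$ meets $J$, $I'$ meets $J'$, and $I\cup J$ meets $I'\cup J'$. In that case the quadruple is connected. The covariance is at most $\mathbb E[X_IX_JX_{I'}X_{J'}]$, since $\mathbb E[X_IX_J]$ and $\mathbb E[X_{I'}X_{J'}]$ are nonnegative. Thus $\mathbb V(\Psi_s)\le4^p\Lambda_4=o(\sigma^4)$.

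(iii) Four sets with a common vertex form a connected quadruple, so

$$
\mathbb E\big[\max_iD_i^4\big]\le\sum_i\mathbb E[D_i^4]\le p\Lambda_4=o(\sigma^4).\qquad∎
$$

### A.3. Proof of Theorems 1 and 2

By Lemma 4, (3), and the Cauchy–Schwarz inequality,

$$
\hat\Gamma^2/a_0^2=\Psi_1+o_p(\sigma^2),\qquad \sum_{|S|=s}M_S^2/a_0^2=\Psi_s+o_p(\sigma^2).
$$

Proposition 1(ii) and the alternating identity in (3) then give

$$
\frac{\hat\Gamma^2}{a_0^2\sigma^2}=\kappa_n+o_p(1),\qquad \frac{\tilde\Gamma^2}{a_0^2\sigma^2}=1+o_p(1). \tag{8}
$$

In particular, both are positive with probability approaching one.

Put $u_i=(V_i-\hat\theta)/\hat\Gamma$. Then $\sum_iu_i^2=1$, and $\sum_iu_i=0$ by (7). Lemma 4, Proposition 1(iii), and $\kappa_n\ge1$ give $\max_i|u_i|=o_p(1)$.

After rescaling $\lambda$, both statistics have the form $\sup_\lambda\varphi(\lambda)$, where

$$
\varphi(\lambda)=2\sum_{i=1}^n\log(1+\lambda z_i),\qquad z_i=u_i+\frac tn,\qquad t=\frac{n(\hat\theta-\theta)}{\Gamma}=\frac{a_0W}{\Gamma}. \tag{9}
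$$

Here $\Gamma=\hat\Gamma$ for $\ell(\theta)$ and $\Gamma=\tilde\Gamma$ for $\ell^m(\theta)$. In both cases $t=O_p(1)$, so

$$
\sum_iz_i=t,\qquad\sum_iz_i^2=1+o_p(1),\qquad\max_i|z_i|=o_p(1).
$$

Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, it follows that

$$
\varphi(\lambda)=t^2-(\lambda-t)^2+o_p(1)\quad\text{uniformly for }|\lambda-t|\le1 .
$$

With probability approaching one, $\varphi(t)>\varphi(t\pm1)$, and concavity places the maximum in $[t-1,t+1]$. Hence $\sup_\lambda\varphi(\lambda)=t^2+o_p(1)$. By (8),

$$
\kappa_n\ell(\theta)=(W/\sigma)^2+o_p(1),\qquad \ell^m(\theta)=(W/\sigma)^2+o_p(1).
$$

Proposition 1(i) gives both chi-squared limits.

In a nondegenerate model, Lemma 1 gives $v_1\asymp\mu^2/n$ and $v_s\lesssim\mu^2/\Phi$ for $s\ge2$. Thus $\kappa_n=\sum_ssv_s/\sum_sv_s\to1$ when $\Phi/n\to\infty$.

It remains to check that $\Phi\to\infty$ in the two listed cases of Theorem 2. If $R$ is acyclic, then $r_s\le s-1$. So $n^s\rho^{r_s}\ge n(n\rho)^{s-1}\to\infty$, because $n\rho$ is bounded away from zero in all three regimes. If each component of $R$ has at most one cycle, then $r_s\le s$. So $n^s\rho^{r_s}\ge(n\rho)^s\to\infty$ in the mildly and moderately sparse cases. ∎

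### A.4. Proof of Proposition 2

(i) If $G_n$ has no copy of $R$, all $Y_I$ vanish and $\hat\Gamma=\tilde\Gamma=0$. Along a subsequence, $n^s\rho^{r_s}$ is bounded for some fixed $s\ge2$. Let $R'\subseteq R$ have $s$ vertices and $r_s$ edges.

The graph $G_n$ is contained in the Erdős–Rényi graph with edges $\{ij:\xi_{ij}\le\bar\rho\}$, where $\bar\rho=\rho\sup w$. Decreasing events under a product measure are positively correlated (Harris 1960). Hence this graph has no copy of $R'$ with probability at least $(1-\bar\rho^{\,r_s})^{n^s}$, which is bounded away from zero along the subsequence.

In the example, $n^3\rho^4=n^{1/5}\to\infty$, while the expected number of copies of $K_4$ is at most $n^4\rho^6=n^{-1/5}$.

(ii) For $k\ge6$, let $n_k=2^{k!}$ and $\beta_k=n_k^{1/2+2/k}$. Choose disjoint sets $H_k\subset(0,1)$ of measure $1/(kn_k)$. Put

$$
\psi=1+\sum_k\beta_k\mathbb I_{H_k},\qquad w(x,y)=c\{\psi(x)+\psi(y)\},\qquad c=\Big(2\int\psi\Big)^{-1}\le\frac12 .
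$$

For $0<\gamma<2$, the series $\sum_k\beta_k^\gamma/(kn_k)$ converges, so $\iint w^\gamma<\infty$.

Take $n=n_k$ and $m=n_{k-1}$ with $k\to\infty$, so that $\beta_k=m^2\sqrt n$. The set $H=\bigcup_{j\ge k}H_j$ has measure $|H|\le2/(kn)$. With probability at least $1-2/k$, no $\xi_i$ falls in $H$, and we condition on this event. The $\xi_i$ are then independent and uniform on $H^c$, and $w\le m$ on $H^c\times H^c$.

The conditional edge probability $\theta^\circ$ is at most $2/n$. Considering separately the events $\{\xi_1,\xi_2\notin H\}$ and $\{\xi_1\in H_k\}$ gives

$$
\theta\ge(1-2|H|)\theta^\circ+\frac{c\beta_k}{kn^2},
\qquad\text{so that}\qquad
\theta-\theta^\circ\ge\frac{c\beta_k-8}{kn^2}\gtrsim\frac{m^2}{kn^{3/2}} .
$$

In the conditional model, $c_1\le m^2/n^2$ and $c_2\le2/n$, so $\sigma^2\lesssim nm^2$. The identities (3) and (7), applied in that model, give

$$
\hat\theta-\theta^\circ=O_p(mn^{-3/2}),\qquad\hat\Gamma=O_p(mn^{-1/2}).
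$$

For $p=2$ we have $\tilde\Gamma^2\le\hat\Gamma^2$. Since $m/k\to\infty$, the quantity $t=n(\hat\theta-\theta)/\tilde\Gamma$ satisfies $\mathbb P\{\tilde\Gamma^2>0,\ |t|\le x\}\to0$ for every $x$.

Finally, take $\lambda=\operatorname{sign}(t)/2$ in (9). Using $|\lambda u_i|\le1/2$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$
\tfrac12\ell^m(\theta)\ge\sum_{i=1}^n\log(1+\lambda u_i)+n\log\Big(1+\frac{|t|}{3n}\Big)\ge-\frac14+\Big(n\wedge\frac{|t|}3\Big)\log2 .
$$

The claim follows. ∎

## References

Bickel, P. J., and Chen, A. (2009), "A Nonparametric View of Network Models and Newman-Girvan and Other Modularities," *Proceedings of the National Academy of Sciences*, 106, 21068–21073.

Bickel, P. J., Chen, A., and Levina, E. (2011), "The Method of Moments and Degree Distributions for Network Models," *Annals of Statistics*, 39, 2280–2301.

Billingsley, P. (1995), *Probability and Measure* (3rd ed.), New York: Wiley.

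Bousquet, O., and Houdré, C. (2019), "Iterated Jackknives and Two-Sided Variance Inequalities," arXiv:1912.12776.

Cameron, A. C., Gelbach, J. B., and Miller, D. L. (2011), "Robust Inference With Multiway Clustering," *Journal of Business & Economic Statistics*, 29, 238–249.

Chatterjee, S., Chatterjee, A., Chakraborty, A., and Bhattacharya, B. B. (2025), "Asymptotic Normality of Subgraph Counts in Sparse Inhomogeneous Random Graphs," arXiv:2512.12937.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *Annals of Statistics*, 9, 586–596.

Harris, T. E. (1960), "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Hjort, N. L., and Pollard, D. (1993), "Asymptotics for Minimisers of Convex Processes," technical report, arXiv:1107.3806.

Hoeffding, W. (1948), "A Class of Statistics With Asymptotically Normal Distribution," *Annals of Mathematical Statistics*, 19, 293–325.

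Janson, S., Łuczak, T., and Ruciński, A. (2000), *Random Graphs*, New York: Wiley.

Jing, B. Y., Yuan, J., and Zhou, W. (2009), "Jackknife Empirical Likelihood," *Journal of the American Statistical Association*, 104, 1224–1232.

LeMinh, T. (2026), "Uniform Inference for U-Statistics of Exchangeable Arrays Under Degeneracy," arXiv:2611.11388.

Lin, Q., Lunde, R., and Sarkar, P. (2020), "On the Theoretical Properties of the Network Jackknife," arXiv:2004.08935.

Liu, Q., and Privault, N. (2023), "Normal Approximation of Subgraph Counts in the Random-Connection Model," arXiv:2301.12145.

Matsushita, Y., and Otsu, T. (2023), "Empirical Likelihood for Network Data," *Journal of the American Statistical Association*, doi:10.1080/01621459.2023.2250091.

Owen, A. B. (1988), "Empirical Likelihood Ratio Confidence Intervals for a Single Functional," *Biometrika*, 75, 237–249.

Ruciński, A. (1988), "When Are Small Subgraphs of a Random Graph Normally Distributed?" *Probability Theory and Related Fields*, 78, 1–10.

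Shao, M., Xia, D., Zhang, Y., Wu, Q., and Chen, S. (2022), "Higher-Order Accurate Two-Sample Network Inference and Network Hashing," arXiv:2208.07573.
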